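# Finite-State Multi-Agent Learning: Approximate Security and Efficiency in Few Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a repeated game may see nothing but its own actions and payoffs. Crandall and Goodrich asked for a simple algorithm that makes such an agent *secure* against all associates and *efficient* in self play. Their algorithm, SALT, secures the pure-strategy maximin value, but its memory grows without bound and its efficiency is supported by experiments. We prove that a finite automaton, with no clock and an arbitrary initial state, can have both properties up to any error $\varepsilon>0$. The result covers every game with deterministic payoffs in $[0,1]$, at most $N$ agents, and at most $m$ actions per agent, where the bounds $N$ and $m$ are used in the design. The automaton secures the *mixed-strategy* maximin value up to $\varepsilon$. In self play, long-run average payoffs are weakly $\varepsilon$-Pareto efficient relative to *all lotteries* over joint actions. An agent with $K$ actions uses at most $K\log_2(1/\varepsilon)+O(K)+\log_2\log(N/\varepsilon)$ bits. Against an associate that has $2^K$ actions and sees the automaton's state, security alone requires $(K-1)\log_2(1/\varepsilon)-O(K)$ bits. We do not bound the learning time.

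## 1 Introduction

A learner that cannot observe its associates must protect itself without knowing whether they are hostile. It must also cooperate without knowing what they want. Crandall and Goodrich [4] call these requirements *security* and *efficiency*, and argue that meeting them should take little representational capacity.

Their Theorem 2 states that SALT secures the pure-strategy maximin value. Their Theorem 1 identifies aspiration levels that permit efficient play, provided certain collusive and cyclic behaviors do not occur. SALT's ability to find such levels is shown experimentally. SALT also keeps a record of every past epoch and changes its exploration rate over time. This leaves open whether a fixed amount of memory can provide both properties, and how much is needed.

The two requirements interact. Consider the following prisoner's dilemma, in which both maximin values are $0.2$.

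| | c | d |
|---|---|---|
| C | $0.3,\ 0.3$ | $0,\ 0.8$ |
| D | $1,\ 0$ | $0.2,\ 0.2$ |

A rule that maximizes total payoff selects $(D,c)$ and is not secure. Mutual cooperation is secure, but both agents prefer to alternate between $(D,c)$ and $(C,d)$. The agents must therefore share time among joint actions. They must learn acceptable shares without a common clock, and in a way that a hostile associate cannot manipulate.

We present the *debt automaton*. It is designed for an accuracy $\varepsilon$ and for bounds $N$ and $m$ on the numbers of agents and actions. In every game within these bounds with deterministic payoffs in $[0,1]$, and from every initial state, it has three properties:

1. Its long-run average payoff is almost surely at least its mixed-strategy maximin value minus $\varepsilon$, even if its associates see its state.
2. In self play, almost surely no lottery over joint actions improves every agent's long-run average payoff by more than $\varepsilon$. No genericity or interdependence assumption is needed.
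3. With $K$ actions, it has at most $(C/\varepsilon)^K\log(N/\varepsilon)$ states, where $C$ is an absolute constant. If $m\ge2^K$, any automaton with property 1 needs at least $(8\varepsilon)^{-(K-1)}$ states.

Section 2 gives definitions and reviews earlier work. Section 3 constructs the secure subroutines, and Section 4 defines the debt automaton. Section 5 proves its properties, using a time-scale argument given in Appendix A. Section 6 concludes.

## 2 Background and Related Literature

We first describe the model, then the performance criteria, and then the closest earlier results.

### 2.1 Terms and Definitions

A matrix game has a set $I$ of agents, finite action sets $A_i$, and payoffs $r_i(\mathbf a)\in[0,1]$ for each joint action $\mathbf a\in A=\prod_iA_i$. It is played in an infinite sequence of *episodes*, and $r_i^t$ is agent $i$'s payoff in episode $t$. The other agents are $i$'s *associates*. Let $\mathcal G(N,m)$ be the class of games with at most $N$ agents, each having between $2$ and $m$ actions.

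**Definition 1.** *(Automaton) An automaton has a finite set of states. Each state specifies a distribution over the agent's actions. The distribution of the next state depends only on the current state, the agent's own action, and its own payoff.*

Different automata randomize independently, and none has access to the episode number. As in [5], we measure memory by the number of states, or by its base-two logarithm in bits. The description of the transition probabilities is not counted.

### 2.2 Measures of Solution Quality

The mixed and pure maximin values of agent $i$ are
$$v_i=\max_{\pi\in\Delta(A_i)}\min_{\mathbf a_{-i}}r_i(\pi,\mathbf a_{-i}),\qquad r_i^{\rm mm}=\max_{a\in A_i}\min_{\mathbf a_{-i}}r_i(a,\mathbf a_{-i}).$$

**Definition 2.** *(Secure) An automaton is $\varepsilon$-secure in a game if, from every initial state and against all associates,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tr_i^t\ \ge\ v_i-\varepsilon\quad\text{almost surely.}$$
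*The associates may coordinate. They may see the whole past and the automaton's current state, but not its random draws in the current episode. The automaton is* purely $\varepsilon$-secure *if this holds with $r_i^{\rm mm}$ in place of $v_i$.*

When all agents use automata, play is a finite Markov chain. The vector of average payoffs therefore converges almost surely.

**Definition 3.** *(Efficient) A profile of automata is $\varepsilon$-efficient in a game if, from all initial states, the limiting average payoff vector $\mathbf u$ almost surely satisfies*
$$\min_{i\in I}\,(y_i-u_i)\le\varepsilon\quad\text{for every }\mathbf y\in\operatorname{conv}\{\mathbf r(\mathbf a):\mathbf a\in A\}.$$

Crandall and Goodrich instead ask that the solution being played not be dominated by a pure joint action. Definition 3 also controls this. By the minimax theorem, some probability vector $\lambda$ satisfies $\max_{\mathbf a}\lambda\cdot\mathbf r(\mathbf a)\le\lambda\cdot\mathbf u+\varepsilon$. By Markov's inequality, joint actions that can be improved by more than $\zeta$ for every agent then have long-run frequency at most $\varepsilon/\zeta$.

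### 2.3 Related Literature

We discuss four lines of work.

*Satisficing learning.* SALT builds on the aspiration dynamics of Karandikar et al. [9]. Chasparis et al. [3] prove efficiency of related dynamics in coordination games. Arieli and Babichenko [1] obtain nearly efficient average payoffs in generic two-player games, using running averages and common blocks of episodes.

*Learning with moods.* Young [19] and Pradelski and Young [14] use content and discontent moods to find and select equilibria. The closest predecessor of our negotiation procedure is the rule of Marden, Young and Pao [11]. It needs no clock and maximizes total payoff in *interdependent* games. These are games in which, at every joint action, every nonempty proper subset of agents can change some outsider's payoff. We borrow its contagious discontent and its exponential acceptance probabilities. Ramakrishnan and Ramaiyan [15] add weights, updated over frames of episodes, to maximize concave utilities of average payoffs. These rules do not provide security. Shah and Marden [16] show that welfare-maximizing learning is fragile to a single deviant.

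*Secure learning.* Exp3 [2] secures the mixed maximin value from own payoffs, and Ito et al. [6] study fast rates for the pure value. Neither aims at efficiency. Powers and Shoham [13] and Tossou et al. [18] treat both safety and efficient self play, with information about the associate's actions and payoffs.

*Bounded memory.* Lu and Lu [10] prove upper and lower bounds on the number of states needed for low regret with full information. The exponent $K-1$ already appears there. Jaggard et al. [7] study uncoupled dynamics that reach equilibrium from arbitrary initial states.

Two further ingredients are known. The urn in Section 3 is a variant of the Moran process [12], analyzed with a discrete version of the usual logarithmic potential. Using queue lengths as weights comes from max-weight scheduling [17] and its Gibbs-sampling implementation [8]. Here the queues are fed by samples of a secure subroutine, which lets one bounded counter enforce security and determine the time shares.

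## 3 The Guards

Fix $\delta\le1/8$ with $1/\delta$ an integer. Our automata use only the rounded payoffs
$$x_i(\mathbf a)=\delta\lfloor r_i(\mathbf a)/\delta\rfloor .$$
Consider an agent with $K$ actions, and drop its index. Let $v$ be its maximin value for the rounded payoffs, either mixed or pure.

**Definition 4.** *(Guard) A guard for $v$ is an automaton, with state set $G$, that has three properties.*

- **(G1)** *Every state plays every action with positive probability.*
- **(G2)** *There is a strongly connected directed graph on $G$ with a loop at each vertex. For each of its arcs $(g,g')$, there is an action after which the automaton moves from $g$ to $g'$ with positive probability, whatever the payoff.*
- **(G3)** *There is a constant $\Phi\ge1$, depending only on $K$ and $\delta$, such that every game admits $\phi:G\to[0,\Phi]$ with*
$$\mathbb E\,[\,x+\phi(g')-\phi(g)\,]\ge v-2\delta\tag{1}$$
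*for every state $g$ and every joint action of the associates. Here $x$ is the rounded payoff and $g'$ is the next state.*

The *urn guard* has one fixed ball for each action and $M=K/\delta$ movable balls, each labeled by an action. It draws one of the $M+K$ balls uniformly, plays its label $a$, and returns it. On receiving $x$, with probability $(1+x)/2$ it gives the label $a$ to a uniformly chosen movable ball. Its state lists the number $k_a$ of movable balls with each label $a$.

**Lemma 1.** *The urn guard is a guard for the mixed maximin value, and it has at most $(6/\delta)^{K-1}$ states.*

*Proof.* The fixed balls give (G1). The relabelings, including those that leave a label unchanged, give (G2). The number of states is
$$\binom{M+K-1}{K-1}\le\bigl(e(2/\delta+1)\bigr)^{K-1}\le(6/\delta)^{K-1}.$$

For (G3), fix the associates' joint action and let $x_a$ be the rounded payoff of action $a$. Put
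$$y_a=\frac{1+x_a}2,\qquad p_a=\frac{k_a+1}{M+K},\qquad \bar y=\sum_ap_ay_a,\qquad H(k)=\sum_{j=1}^k\frac1j .$$
The count $k_a$ rises with probability $p_ay_a(1-k_a/M)$ and falls with probability $(\bar y-p_ay_a)k_a/M$. Hence
$$\mathbb E[H(k_a')-H(k_a)]\ \ge\ \frac{y_a(1-k_a/M)}{M+K}-\frac{\bar y-p_ay_a}{M}\ \ge\ \frac{y_a}{M+K}-\frac{\bar y}{M}.$$
Multiplying by $2M$ and using $K/(M+K)\le\delta$ gives
$$\mathbb E[x]+2M\,\mathbb E[H(k_a')-H(k_a)]\ge x_a-2\delta .$$
Average this over $a$ using a maximin strategy $\pi^*$. We obtain (1) with $\phi=2M\sum_a\pi^*(a)H(k_a)$ and $\Phi=2MH(M)$. □

The pure value needs much less memory. The state $g$ of the *pure guard* is an action. The guard plays $g$ with probability $1-\delta$ and a uniformly random action otherwise. If the action played is $g$ and the payoff is $x$, it redraws $g$ uniformly with probability $\kappa^x$, where $\kappa=(\delta/K)^{1/\delta}$.

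**Lemma 2.** *The pure guard is a guard for the pure maximin value, and it has $K$ states.*

*Proof.* Properties (G1) and (G2) are immediate. Let $a^*$ be a maximin action and put $\phi(g)=K\kappa^{\delta-v}\mathbf 1\{g=a^*\}\le K/\kappa$.

Suppose the guard plays $g$. If $g\ne a^*$, the conditional expectation in (1) is $x+\kappa^{x+\delta-v}$. This is at least $v-\delta$, because its second term exceeds $1$ when $x<v-\delta$. If $g=a^*$, then $x\ge v$, and the conditional expectation is at least $v-K\kappa^\delta=v-\delta$.

Other actions have total probability at most $\delta$ and contribute a nonnegative amount. This proves (1). □

## 4 The Debt Automaton

The debt automaton keeps a counter $q\in\{0,\dots,Q\}$, its *debt*. Samples of what the guard earns raise the debt, and samples of what the agent actually earns lower it. The guard's payoff thus acts as an aspiration level that is never stored. An agent with a larger debt is more selective about the joint actions it accepts. An agent with debt $Q$ is *locked* and follows its guard.

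### 4.1 Parameters and States

Set
$$\theta=\delta/8,\qquad w(q)=(1+\theta)^q,\qquad\beta=\delta^{-1}\ln m,$$
and let $Q$ be the least integer with $w(Q)\ge3N/\delta^2$.

Four further parameters $\eta,\sigma,\gamma,\omega\in(0,1)$ are chosen in Section 5.2. They are common to all agents and affect only transition probabilities. We always require
$$\gamma\le\delta\sigma,\qquad\omega\Phi\le\delta,\tag{2}$$
where $\Phi$ is now the largest constant in (G3) over $2\le K\le m$.

A state contains the debt and one of five moods.

- In the two *noisy* moods, **searching** and **testing**, it also contains a guard state.
- In the three *quiet* moods, **waiting**, **trying** and **content**, it also contains a benchmark action $b$, a held action $c$, and the previous rounded payoff $x^-$.

Debt $Q$ is allowed only in the searching mood.

### 4.2 Transitions

**Algorithm 1: One episode of the debt automaton.**

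1. If noisy, play by the guard, receive $x$, and update the guard. If quiet, play $c$ and receive $x$.
2. Carry out at most one event from the table. Each applicable event has probability $\omega$ times its rate.
3. If the mood has changed from quiet to noisy, start the guard in a fixed state. If the mood is now quiet, set $x^-\leftarrow x$.

| Event | Applies when | Rate | Effect |
|---|---|---|---|
| Wander | quiet | $1$ | Set $c\leftarrow b$ with probability $1-\eta$. Otherwise draw $c$ uniformly. |
| Alarm | quiet, $x\ne x^-$ | $1$ | Become searching. |
| Pause | searching, $q<Q$ | $\sigma$ | Become waiting, with $b=c$ a fixed action. |
| Propose | waiting | $\gamma$ | Draw $b$ uniformly, set $c\leftarrow b$, and become trying. |
| Judge | trying | $\gamma^2$ | Become content with probability $e^{-\beta w(q)(1-x)}$. Otherwise become searching. |
| Audit | not testing | $\gamma^3$ | Lower $q$ by one with probability $(x+\delta)/2$ if $0<q<Q$, or $\delta/2$ if $q=Q$. Become searching. |
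| Test | not testing, $q<Q$ | $\gamma^3$ | Become testing. |
| Report | testing | $\sigma$ | Raise $q$ by one with probability $x/2$. Become searching. |

The applicable rates sum to at most $5$, and $\omega\le1/8$, so step 2 is well defined.

A noisy agent randomizes in every episode, whereas a quiet agent rarely changes its action. Frequent payoff changes therefore reveal a noisy associate. Wandering lets the quiet agents reach joint actions at which that associate's influence can be felt.

## 5 Properties of the Debt Automaton

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and $N,m\ge2$. The parameters of the debt automaton with the urn guard can be chosen, depending only on $\varepsilon$, $N$ and $m$, so that:*

1. *it is $\varepsilon$-secure in every game in $\mathcal G(N,m)$;*
2. *it is $\varepsilon$-efficient in self play in every game in $\mathcal G(N,m)$;*
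3. *for an agent with $K$ actions, it has at most $(C/\varepsilon)^K\log(N/\varepsilon)$ states.*

*With the pure guard, the same holds with pure $\varepsilon$-security in part 1 and $CK^2\varepsilon^{-2}\log(N/\varepsilon)$ states in part 3.*

We take $\delta=1/\lceil8/\varepsilon\rceil$ and prove the three parts in turn. The first two proofs apply to either guard.

### 5.1 Security

Crandall and Goodrich show that an associate can exploit a satisficing agent by *pumping* its aspiration level up and down. We exclude all such attacks with a bounded potential.

**Proposition 1.** *Under (2), from every initial state and against all associates, the lower limit of the average rounded payoff is almost surely at least $v-5\delta$.*

*Proof.* Put $\rho=\omega\gamma^3$ and $s=\omega\sigma$. By (2), $\rho\Phi\le\delta$, $s\Phi\le\delta$ and $\rho\le\delta s$. Define
$$\Psi=\frac{2q}{\rho}+\begin{cases}\phi(g)&\text{if locked},\\[2pt] \bigl(v-4\delta+s\phi(g)\bigr)/\rho&\text{if testing},\\[2pt]0&\text{otherwise.}\end{cases}$$
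Let $\Delta\Psi$ be its change in one episode. We claim that, for every state and every joint action of the associates,
$$\mathbb E[x+\Delta\Psi]\ge v-5\delta.\tag{3}$$

*Neither locked nor testing.* Only audits and tests change $\Psi$. Given $x$, audits contribute at least $-(x+\delta)$ to its expected change, and tests contribute at least $v-4\delta$. This gives (3).

*Locked.* The agent is released with probability $\rho\delta/2$. By (1),
$$\mathbb E[x+\Delta\Psi]=\mathbb E[x+\phi(g')-\phi(g)]-\frac{\rho\delta}2\Bigl(\frac2\rho+\mathbb E\phi(g')\Bigr)\ge v-4\delta .$$

*Testing.* A report occurs with probability $s$, and then raises the debt with probability $x/2$. After a report, the second term of $\Psi$ is nonnegative. Therefore
$$\begin{aligned}\rho\,\mathbb E\Delta\Psi&\ge s\,\mathbb Ex+(1-s)\bigl(v-4\delta+s\,\mathbb E\phi(g')\bigr)-\bigl(v-4\delta+s\phi(g)\bigr)\\&=s\Bigl(\mathbb E[x+\phi(g')-\phi(g)]-(v-4\delta)-s\,\mathbb E\phi(g')\Bigr)\ \ge\ s\delta .\end{aligned}$$
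Thus $\mathbb E\Delta\Psi\ge1\ge v$, and (3) holds here too.

The differences between $x+\Delta\Psi$ and its conditional expectation are bounded martingale differences. Their averages tend to zero almost surely. The terms $\Delta\Psi$ telescope and $\Psi$ is bounded, so (3) proves the proposition. □

Rounding never raises a payoff, and it lowers either maximin value by at most $\delta$. Since $6\delta\le\varepsilon$, part 1 of Theorem 1 follows.

### 5.2 Efficiency

We first reduce self play to a process on debt vectors. We then show that the mean weights define an approximate supporting hyperplane at the average payoff vector.

#### 5.2.1 The Debt Process

For $j\ne i$, draw an arc $j\to i$ if $x_i$ differs at two joint actions that differ only in coordinate $j$. Choose a strongly connected component $S$ that no arc enters from outside, and let $n=|S|$. It may be a single agent.

The rounded payoffs of agents in $S$ depend only on the actions of agents in $S$. Their states therefore form a Markov chain of their own, the *$S$-chain*. Until the last paragraph of Section 5.2, all vectors and joint actions are restricted to $S$.

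If all agents in $S$ follow their guards, the guard states form an irreducible chain. Indeed, by (G1) and (G2), any chosen arcs can be taken simultaneously, and loops equalize path lengths. Let $\mathbf d$ be this chain's stationary mean rounded payoff vector. It lies in the convex hull of the vectors $\mathbf x(\mathbf a)$.

For a debt vector $\mathbf q$, write $w_i=w(q_i)$. Call $\mathbf q$ *locked* if some $q_i=Q$. Define its *resting payoff* by
$$\bar{\mathbf u}(\mathbf q)=\begin{cases}\mathbf d&\text{if }\mathbf q\text{ is locked},\\[4pt]\dfrac{\sum_{\mathbf a}\mathbf x(\mathbf a)\,e^{\beta\,\mathbf w\cdot\mathbf x(\mathbf a)}}{\sum_{\mathbf a}e^{\beta\,\mathbf w\cdot\mathbf x(\mathbf a)}}&\text{otherwise.}\end{cases}\tag{4}$$

Let $\mathcal L$ be the generator of the continuous-time chain on debt vectors in which $q_i$

- rises by one at rate $d_i$ if $q_i<Q$;
- falls by one at rate $\bar u_i(\mathbf q)+\delta$ if $0<q_i<Q$;
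- falls by one at rate $\delta$ if $q_i=Q$.

Thus $\mathcal Lh(\mathbf q)$ is the sum, over these moves, of the rate times the change in $h$. None of these objects depends on $\eta,\sigma,\gamma,\omega$.

We write $o(1)$ for an error whose absolute value has
$$\limsup_{\eta\to0}\ \limsup_{\sigma\to0}\ \limsup_{\gamma\to0}\ \limsup_{\omega\to0}$$
equal to zero, uniformly over the initial states or stationary distributions under discussion.

**Lemma 3.** *Let $\mathbb E$ denote expectation under any stationary distribution of the $S$-chain. The mean rounded payoff vector is $\mathbb E\bar{\mathbf u}(\mathbf q)+o(1)$. Moreover, $\mathbb E\,\mathcal Lh(\mathbf q)=o(1)$ for every fixed function $h$.*

The proof is in Appendix A.

#### 5.2.2 Theoretical Results

**Proposition 2.** *The parameters $\eta,\sigma,\gamma,\omega$ can be chosen, subject to (2), so that the following holds in every game in $\mathcal G(N,m)$. For each stationary distribution of the $S$-chain, with mean rounded payoff vector $\hat{\mathbf u}$, there is a positive vector $\lambda$ such that*
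$$\lambda\cdot\hat{\mathbf u}\ \ge\ \max_{\mathbf a}\lambda\cdot\mathbf x(\mathbf a)-3\delta\|\lambda\|_1 .\tag{5}$$

*Proof.* Put
$$W=\sum_iw_i,\qquad\lambda=\mathbb E\mathbf w,\qquad\mathbf u=\mathbb E\bar{\mathbf u},\qquad e_i=(\bar u_i+\delta)\mathbf 1\{q_i=0\}.$$
Then $\lambda_i\ge1$ and $\|\lambda\|_1=\mathbb EW\ge n$.

The Gibbs distribution in (4) maximizes the mean of $\beta\,\mathbf w\cdot\mathbf x$ plus entropy. Entropy is at most $n\ln m$. Hence, for unlocked $\mathbf q$,
$$\mathbf w\cdot\bar{\mathbf u}\ge\max_{\mathbf a}\mathbf w\cdot\mathbf x(\mathbf a)-\delta n.\tag{6}$$
It follows that $\mathbf w\cdot\bar{\mathbf u}\ge\mathbf w\cdot\mathbf d-\delta n$ for every $\mathbf q$, locked or not.

A rise in $q_i$ adds $\theta w_i$ to $w_i$, and a fall subtracts $\theta w_i/(1+\theta)$. The definition of $\mathcal L$ therefore gives
$$\mathcal Lq_i=d_i-\bar u_i-\delta+e_i,\tag{7}$$
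$$\frac{1+\theta}\theta\,\mathcal Lw_i\le w_i(d_i-\bar u_i-\delta+\theta)+e_i.\tag{8}$$
These also hold at $q_i=Q$. There $\bar u_i=d_i$, and the left sides are $-\delta$ and $-\delta w_i$.

*Step 1: locked states carry little weight.* Summing (8) over $i$ gives
$$\frac{1+\theta}\theta\,\mathcal LW\le(1+2\delta)n-\frac78\delta W,\qquad\text{so}\qquad\mathcal LW\le\theta\Bigl(\frac54n-\frac34\delta W\Bigr).$$
Each coordinate moves at total rate at most $3$, and a move of coordinate $i$ changes $W$ by at most $\theta w_i$. Thus
$$\mathcal L(W^2)\le2W\mathcal LW+3\theta^2W^2\le\theta\Bigl(\frac52nW-\delta W^2\Bigr).$$
By Lemma 3, $\mathbb EW^2\le(3n/\delta)\,\mathbb EW+o(1)$. Locked states have $W\ge3N/\delta^2$, so
$$\mathbb E\bigl[W\mathbf 1\{\text{locked}\}\bigr]\le\frac{\delta^2}{3N}\,\mathbb EW^2\le\delta\|\lambda\|_1+o(1).\tag{9}$$

*Step 2: weights and payoffs have little positive correlation.* Lemma 3 and (7) give $\mathbb Ee_i=u_i+\delta-d_i+o(1)$. Now apply Lemma 3 to (8). Since $\mathbb Ee_i\ge0$ and $\lambda_i\ge1$,
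$$\begin{aligned}\mathbb E[w_i\bar u_i]&\le\lambda_i(d_i-\delta+\theta)+\mathbb Ee_i+o(1)\\&\le\lambda_i(d_i-\delta+\theta+\mathbb Ee_i)+o(1)\\&=\lambda_i(u_i+\theta)+o(1).\end{aligned}\tag{10}$$

*Step 3: the supporting hyperplane.* Payoffs lie in $[0,1]$, so (6) and (9) give, for every $\mathbf a$,
$$\mathbb E[\mathbf w\cdot\bar{\mathbf u}]\ge\lambda\cdot\mathbf x(\mathbf a)-\mathbb E\bigl[W\mathbf 1\{\text{locked}\}\bigr]-\delta n\ge\lambda\cdot\mathbf x(\mathbf a)-2\delta\|\lambda\|_1-o(1).$$
Combine this with the sum of (10) over $i$. Since $\hat{\mathbf u}=\mathbf u+o(1)$ and $\lambda_i\le w(Q)$,
$$\lambda\cdot\hat{\mathbf u}\ge\max_{\mathbf a}\lambda\cdot\mathbf x(\mathbf a)-(2\delta+\theta)\|\lambda\|_1-o(1).$$

The class $\mathcal G(N,m)$ yields only finitely many rounded games. We can therefore choose $\eta$, then $\sigma$, then $\gamma$, then $\omega$, so that (2) holds and the last error is at most $\delta/2$ in all of them. This proves (5). □

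The $S$-chain almost surely enters a recurrent class. Its average rounded payoffs then converge to the mean under that class's stationary distribution, which satisfies (5). Inequality (5) extends to lotteries by linearity, and undoing the rounding costs at most $\delta$. So every lottery over $A$ improves some agent in $S$ by at most $4\delta\le\varepsilon$. This proves part 2 of Theorem 1.

### 5.3 Memory

With a guard of $|G|$ states, the debt automaton has at most
$$(2Q+1)|G|+3QK^2(1/\delta+1)$$
states. Here $Q=O(\delta^{-1}\log(N/\delta))$ and $\delta\ge\varepsilon/9$. Lemmas 1 and 2 now give the two bounds in part 3, which completes the proof of Theorem 1.

Security alone accounts for most of this memory.

**Theorem 2.** *Consider an automaton with $K\ge2$ actions.*

1. *If it is $\varepsilon$-secure, in the sense of Definition 2, in every two-agent game whose associate has $2^K$ actions, then it has at least $(8\varepsilon)^{-(K-1)}$ states.*
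2. *If it is purely $\varepsilon$-secure, with $\varepsilon<1/2$, in every two-agent game whose associate has two actions, then it has at least $K$ states.*

*Proof.* For part 1, fix a distribution $p$ on the $K$ actions. Let the associate choose a subset $B$ of these actions, and set
$$r(a,B)=\tfrac12\bigl(1+\mathbf 1\{a\in B\}-p(B)\bigr).$$
The strategy $p$ guarantees $1/2$. If the current state plays the distribution $\pi$, the associate can choose $B=\{a:\pi(a)<p(a)\}$. The expected payoff is then $1/2-\|\pi-p\|_1/4$. By the strong law for martingales, security requires a state with $\|\pi-p\|_1\le4\varepsilon$.

This holds for every $p$. Project onto the first $K-1$ coordinates. The simplex, of volume $1/(K-1)!$, is covered by one $\ell_1$ ball per state. Each ball has volume $(8\varepsilon)^{K-1}/(K-1)!$, which proves the bound.

For part 2, let action $a$ always pay $1$ and all other actions pay $0$. Some state must play $a$ with probability greater than $1/2$. Different actions $a$ require different states. □

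For $m\ge2^K$, the number of bits needed for security and efficiency together thus lies between
$$(K-1)\log_2\frac1\varepsilon-3(K-1)\qquad\text{and}\qquad K\log_2\frac1\varepsilon+O(K)+\log_2\log\frac N\varepsilon .$$
For fixed $N$ and fixed $\varepsilon<1/8$, this is $\Theta(K)$. With the pure security of [4], it is $\Theta(\log K)$.

## 6 Conclusions and Future Work

In games of bounded size with deterministic payoffs in $[0,1]$, a finite automaton can be both $\varepsilon$-secure and $\varepsilon$-efficient while observing only its own payoffs. Both guarantees hold from arbitrary states, so they survive late starts and any finite period of faults.

Three questions remain. First, our upper and lower bounds on the number of states differ by a factor $2^{O(K)}\varepsilon^{-1}\log(N/\varepsilon)$. We do not know whether any dependence on $N$ is necessary. Second, part 1 of Theorem 2 uses the associate's view of the state, and less memory may suffice if the state is hidden. Third, the construction separates several time scales and may learn very slowly. It would be useful to know how learning time trades off against memory.

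## Appendix A

We prove Lemma 3. All agents mentioned here belong to $S$.

### A.1 Averaging the Fast Variables

Split a state of the $S$-chain into a slow part $z$ and a fast part $f$. The slow part lists debts, moods, benchmarks and held actions. The fast part lists guard states and stored payoffs.

When $\omega=0$, the slow part is frozen. The guards of the noisy agents form an irreducible chain by (G1) and (G2). The stored payoffs record the preceding episode and do not affect play. So $f$ has a unique stationary distribution $\mu_z$. Let $\bar{\mathbf x}(z)$ be the mean rounded payoff vector under $\mu_z$.

Let $Z$ be the continuous-time chain on slow parts whose transition rates are those of Algorithm 1, averaged over an episode started from $\mu_z$.

**Lemma 4.** *As $\omega\to0$, every limit point of stationary distributions of the $S$-chain has the form $\nu(z)\mu_z(f)$, where $\nu$ is stationary for $Z$.*

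*Proof.* The transition matrix satisfies $P_\omega=P_0+O(\omega)$. A limit point is therefore stationary for $P_0$, so it has the form $\nu(z)\mu_z(f)$.

Let $h$ depend only on $z$. Two agents have events in the same episode with probability $O(\omega^2)$. Hence $P_\omega h-h=\omega Fh+O(\omega^2)$, where $Fh(z,f)$ sums the expected rate times the change in $h$ over all single events. Integrate against a stationary distribution, divide by $\omega$, and pass to the limit. This gives
$$\sum_z\nu(z)\sum_f\mu_z(f)\,Fh(z,f)=0.$$
The inner sum is the generator of $Z$ applied to $h$. □

It now suffices to prove Lemma 3 for stationary distributions $\nu$ of $Z$, with payoff $\bar{\mathbf x}(z)$. We use three facts about $Z$.

- **(a)** If all agents are quiet and hold the joint action $\mathbf c$, then $\bar{\mathbf x}(z)=\mathbf x(\mathbf c)$ and all alarm rates are zero.
- **(b)** If all agents are noisy, then $\bar{\mathbf x}(z)=\mathbf d$.
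- **(c)** If some but not all agents are noisy, wandering can lead to a state with a positive alarm rate.

Facts (a) and (b) are immediate. For (c), strong connectivity gives an arc $j\to i$ from a noisy agent to a quiet one. Take $\mathbf a$ and $\mathbf a'$ that differ only in coordinate $j$ and have $x_i(\mathbf a)\ne x_i(\mathbf a')$. Let each quiet agent wander to its component of $\mathbf a$. By (G1), $\mathbf a$ and $\mathbf a'$ are then played in consecutive episodes with positive probability. So agent $i$ has a positive alarm rate.

### A.2 Spreading and Settling

Put $t_0=\sigma^{-1/2}$.

**Lemma 5.** *Start $Z$ with at least one noisy agent. With probability $1-o(1)$, only wandering and alarms occur up to time $t_0$, and all agents are noisy at time $t_0$. This remains true if any of the other events are switched off.*

*Proof.* The other events have total rate at most $3n\sigma$. One of them occurs by time $t_0$ with probability at most $3n\sigma^{1/2}$.

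Without these events, noisy agents stay noisy. By (c), an all-noisy state is reachable from every state with a noisy agent. The chain is finite, so the hitting time has a finite mean, which does not depend on $\sigma$ or $\gamma$. Markov's inequality finishes the proof. □

Suppose some agent cannot leave the noisy moods. Applying Lemma 5 from time $t-t_0$ shows that
$$\Pr(\text{all agents are noisy at time }t)=1-o(1),\quad\text{uniformly in }t\ge t_0.\tag{11}$$

Let $Z^\circ$ be $Z$ with the Audit and Test events switched off. Let $T$ be an independent exponential time of rate $2n\gamma^3$.

**Lemma 6.** *Start $Z^\circ$ with debts $\mathbf q$, no testing agent, and at least one searching agent. Then the debts remain $\mathbf q$, and $\mathbb E\,\bar{\mathbf x}(Z_T^\circ)=\bar{\mathbf u}(\mathbf q)+o(1)$.*

*Proof.* No audit or report occurs, so the debts are constant. A locked agent cannot pause. If there is one, the claim follows from (11), fact (b), and $\Pr(T<t_0)=o(1)$.

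Suppose no agent is locked. Let $z^*$ be the unique slow state with debts $\mathbf q$ in which all agents are searching. By Lemma 5, the chain reaches $z^*$ by time $t_0$ with probability $1-o(1)$. We follow one *attempt* from $z^*$ through four stages.

1. *Pausing.* With proposals switched off, an all-waiting state is always reachable, since the searching agents can pause one after another. The hitting time has a finite mean independent of $\gamma$. So with probability $1-o(1)$, all agents are waiting before any proposal occurs. By (a), there are then no alarms until an agent rejects a proposal.

2. *Proposing.* The agents propose after independent exponential times of rate $\gamma$. The proposals form a uniformly distributed joint action $\mathbf b$. The last proposal comes after mean time at most $n/\gamma$, and judgments have total rate at most $n\gamma^2$. So a judgment precedes it with probability at most $n^2\gamma$.

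3. *Judging.* Generate the wandering of each agent independently of the judgment times. At any given time after its proposal, an agent holds an action other than its benchmark with probability at most $\eta$. Thus, except with probability $n^2\eta$, all judgments up to the first rejection are made at $\mathbf b$.

4. *Restarting.* If an agent rejects, Lemma 5 returns the chain to $z^*$ within time $t_0$ with probability $1-o(1)$.

An attempt can therefore be coupled, with error probability $o(1)$, to an ideal attempt with the following outcomes. For each $\mathbf b$, it ends with all agents content at $\mathbf b$ with probability
$$\frac{1}{\prod_{i\in S}|A_i|}\exp\Bigl(-\beta\sum_iw_i\bigl(1-x_i(\mathbf b)\bigr)\Bigr).$$
Otherwise it ends at $z^*$. For fixed $\eta$ and $\sigma$, its mean duration is $O(\gamma^{-2})$.

An ideal attempt succeeds with probability at least $p_0=e^{-\beta nw(Q)}$, which does not depend on $\eta,\sigma,\gamma$. The first successful ideal attempt has exactly the Gibbs distribution in (4). For fixed $J$, the first $J$ attempts can be coupled with error $o(1)$, and they finish by time $\gamma^{-5/2}$ with probability $1-o(1)$. All $J$ ideal attempts fail with probability at most $(1-p_0)^J$.

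Since $J$ is arbitrary, all agents are content by time $\gamma^{-5/2}$ with probability $1-o(1)$. The law of their benchmarks is within $o(1)$ of the Gibbs distribution in total variation.

After that, only wandering occurs. With probability $1-o(1)$, we have $T>2\gamma^{-5/2}$ and every agent wanders between the agreement and $T$. Each agent's last draw selects its benchmark with probability at least $1-\eta$. Fact (a) completes the proof. □

### A.3 Proof of Lemma 3

Let $\nu$ be stationary for $Z$. An agent starts testing at rate at most $\gamma^3$ and stops at rate $\sigma$. Hence
$$\nu(\text{some agent is testing})\le n\gamma^3/\sigma=o(1).\tag{12}$$

Give each agent an audit clock and a test clock, each ringing at rate $\gamma^3$. A ring is ignored when its event does not apply. Let $R$ be the transition matrix of a ring of one of these $2n$ clocks, chosen uniformly. Put $\alpha=2n\gamma^3$, and let $\Lambda^\circ$ be the generator of $Z^\circ$. The generator of $Z$ is $\Lambda^\circ+\alpha(R-\mathrm{Id})$, so stationarity gives
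$$\nu=\nu R\,\alpha(\alpha\,\mathrm{Id}-\Lambda^\circ)^{-1}.\tag{13}$$
That is, if we draw $z$ from $\nu$, apply one ring, and run $Z^\circ$ for time $T$, the final state again has law $\nu$.

By (12), at a cost of $o(1)$ we may assume that no agent is testing in $z$. Suppose the clock belongs to agent $i$. There are three cases.

- *Audit.* Agent $i$ becomes searching. Its debt falls with probability $(\bar x_i(z)+\delta)/2$ if $0<q_i<Q$, and with probability $\delta/2$ if $q_i=Q$. Lemma 6 then applies.
- *Test, with $i$ locked.* Nothing changes, and $i$ is already searching. Lemma 6 applies.
- *Test, with $i$ unlocked.* Agent $i$ tests until an independent exponential time of rate $\sigma$. With probability $1-o(1)$, this time lies between $t_0$ and $T$. Apply (11) with the report switched off. Together with (b), it shows that the report raises $q_i$ with probability $d_i/2+o(1)$. After the report, $i$ is searching and nobody is testing. Since $T$ is memoryless, Lemma 6 applies.

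In each case, up to an error $o(1)$, the mean payoff in the final state is the resting payoff of the updated debts. By (13), for each $\mathbf q$,
$$\mathbb E_\nu\bigl[\bar{\mathbf x}(z)\mathbf 1\{\text{debts}=\mathbf q\}\bigr]=\nu(\text{debts}=\mathbf q)\,\bar{\mathbf u}(\mathbf q)+o(1).\tag{14}$$
Summing over $\mathbf q$ gives the first claim of Lemma 3.

For the second claim, (13) shows that the expected change in $h(\mathbf q)$ between the initial and final states is zero. Compute this change from the three cases, using (14) to replace $\bar x_i(z)$ by $\bar u_i(\mathbf q)$ in the audit probabilities. Each clock is chosen with probability $1/(2n)$. Up to $o(1)$, each move then has probability one half of its rate in $\mathcal L$. Thus
$$0=\frac1{4n}\,\mathbb E_\nu\,\mathcal Lh(\mathbf q)+o(1).$$
Lemma 4 transfers both claims to the $S$-chain. □
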